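\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{pty}{Property}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\def\E{{\rm E}}
\def\Pr{{\rm Pr}}
\def\Var{{\rm Var}}
\def\MN{{\rm MN}}
\def\MAE{{\rm MAE}}
\def\Ec{\mathcal{E}}
\def\Xc{\mathcal{X}}
\def\Pc{\mathcal{P}}
\def\Wc{\mathcal{W}}
\def\bb{{\bf b}}
\def\1{{\bf 1}}

\title{Balanced Hot-Deck Imputation\\ under Linear Inequality Edit Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An imputed survey file is expected to contain observed values, to satisfy the edit rules and to preserve the joint distribution of the variables. We determine how far these demands are compatible. The records are independent and identically distributed, with $d\ge2$ auxiliary variables and a block of $q$ variables missing at random. The edit rules are linear inequalities, the densities are bounded away from zero and infinity on the admissible region, and the conditional density is piecewise H\"older of order $s$. Deleting inconsistent donors and rescaling, which is the usual treatment, can turn an unbiased nearest neighbor method into one with a bias of order $n^{-1/d}$. A new hot-deck method is proposed that always satisfies the edit rules. The law of a completed record is within $n^{-\min(\gamma,1)}$ of the true law in total variation, up to logarithmic factors, where
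\[
\gamma=\frac1d\Big\{\min(s,2)+(s-2)_+\frac{d+2}{d+q+2}\Big\}.
\]
No imputation method, with or without donors, improves on $n^{-\gamma}$ in the worst case. If $s>s^*=d/2+q(d-4)_+/(2d+4)$, the single completed file is asymptotically efficient for the mean of every bounded function of the record. If $s<s^*$, no completed file is uniformly root-$n$ consistent.
\end{abstract}

\section{Introduction}

Few survey files are complete, and statistical offices usually fill the gaps before releasing them. Three things are asked of the result. The imputed values should be real, which is why they are often copied from a responding \emph{donor} to a nonresponding \emph{recipient} \citep{AL}. Every completed record should satisfy the \emph{edit rules}, for instance that wages do not exceed turnover. Finally, the joint distribution of the variables should be preserved, because the office does not know which domains, quantiles or correlations will be studied. The last two demands go back to \citet{FH}.

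Several hot-deck methods address these demands. \citet{CDH} used balanced sampling to reduce the imputation variance. \citet{CWS} and \citet{WCS} selected donors subject to edit rules and known totals. In the balanced $k$-nearest neighbor imputation of \citet{HT}, the imputation probabilities of the neighbors are calibrated on the auxiliary variables, and the donors are then drawn by balanced sampling. An edit rule is handled there by giving probability zero to an inconsistent donor and rescaling the other probabilities. The results on bias in that paper treat the probabilities as unrelated to the variable of interest, which is no longer the case after such a deletion. We know of no rate of convergence for a hot-deck method under edit rules.

More is known without edit rules. With $d$ auxiliary variables, the bias of nearest neighbor imputation is $O(n^{-1/d})$ under Lipschitz conditions \citep{PTY} and $O(n^{-2/d})$ under second order conditions \citep{AI,VTY}. A mean chosen in advance can be estimated at the root-$n$ rate in any dimension by regression adjustment \citep{LDH}, by sieve regression \citep{HD} or by signed local polynomial weights \citep{HM}. \citet{DH} construct a completed variable that reproduces a debiased estimate of its mean. These corrections serve a given parameter, and the values they produce need be neither observed nor consistent with the edit rules. The discrepancy between the law of an imputed record and that of a true record is called the \emph{matching noise} \citep{MSC}. It governs the bias of all means at once.

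In this paper, the three demands are studied together, for independent records missing at random, linear inequality edit rules, and piecewise smooth densities bounded away from zero. It is first shown that deleting donors can by itself create a bias of order $n^{-1/d}$. A lower bound $n^{-\gamma}$ is then obtained for the matching noise of every imputation method, and a hot-deck method that respects the edit rules is shown to attain it up to logarithmic factors when $\gamma\le1$. This range includes all cases in which the bias is not negligible beside the standard error. In this range, neither the use of donors nor the edit rules cost a power of $n$. To our knowledge, the exponent $\gamma$ is new even without edit rules. When $\gamma>1/2$, the completed file is moreover efficient for every bounded function of the record, in any fixed dimension.

Section~\ref{s:notation} gives the framework and Section~\ref{s:delete} examines the deletion of donors. The new method is described in Section~\ref{s:method} and the main results are stated in Section~\ref{s:prop}. Section~\ref{s:concl} lists what remains open. All proofs are collected in the Appendix.

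\section{Notation and concepts of editing and matching noise}\label{s:notation}

Consider $n$ independent and identically distributed units $(x_i,y_i,r_i)$. The auxiliary vector $x_i\in\mathbb R^d$, $d\ge2$, is always observed. The vector $y_i\in\mathbb R^q$, $q\ge1$, is observed if $r_i=1$ and missing if $r_i=0$. Let $S_r$ and $S_m$ be the sets of respondents and nonrespondents. A \emph{record} is a point $z=(x,y)$ of $\mathbb R^D$, where $D=d+q$.

The edit rules define a known region $\Ec\subset\mathbb R^D$ of admissible records. It is a finite union of compact convex polytopes, called \emph{pieces}, whose interiors are nonempty and disjoint. One piece suffices for range edits, ratio edits and other linear inequalities. Several pieces allow for conditional edits. Let $\Xc$ be the projection of $\Ec$ on $\mathbb R^d$. For $s>0$ and $0<c_0<1$, the class $\Pc(s,c_0)$ consists of the laws that satisfy the following assumptions.
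\begin{itemize}
\item[(A1)] The data are missing at random: $\Pr(r=1\mid x,y)=\theta(x)$.
\item[(A2)] The vector $x$ has a density $p$ on $\Xc$, and $c_0\le p\theta\le p\le1/c_0$ on $\Xc$.
\item[(A3)] Given $x$, the vector $y$ has a density $f(x,y)$ that vanishes outside $\Ec$. In the interior of each piece, $f\ge c_0$, the derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $1/c_0$, and those of the highest order are H\"older with exponent $s+1-\lceil s\rceil$ and constant $1/c_0$.
\end{itemize}
No smoothness is required of $p$ or $\theta$.

An \emph{imputation method} is any rule, possibly random, that produces values $y_j^*$, $j\in S_m$, from the observed data. For a bounded measurable function $g$, the parameter $G=\E\,g(z)$ is estimated from the completed file by
\[
\widehat G_I=\frac1n\Big\{\sum_{i\in S_r}g(x_i,y_i)+\sum_{j\in S_m}g(x_j,y_j^*)\Big\}.
\]
Since $\Ec$ is bounded, this covers moments, cross moments and distribution functions in arbitrary domains. The matching noise and the largest mean absolute error are
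\[
\MN_n=\sup_{|g|\le1}\big|\E\,\widehat G_I-G\big|,\qquad
\MAE_n=\sup_{|g|\le1}\E\big|\widehat G_I-G\big|.
\]
Thus $\MN_n$ is twice the total variation distance between the law of a true record and that of a record drawn at random from the completed file.

The collection of all $(x_i,r_i)$ is called the \emph{configuration}. The subscript $m$ on $\E$ or $\Var$ indicates conditioning on the configuration, and the subscript $I$ indicates conditioning on all the observed data.

\section{Deletion of inconsistent donors}\label{s:delete}

Following \citet{HT}, a random hot-deck method is described by the probabilities $\psi_{ij}$ that respondent $i$ is the donor of recipient $j$. \emph{Deletion} consists of setting $\psi_{ij}=0$ when $(x_j,y_i)\notin\Ec$ and rescaling column $j$. If no donor remains, any admissible value is imputed.

\begin{pty}\label{p:delete}
Let $x$ be uniform on $[0,1]^d$ and $\theta=1/2$. Let $y=x_1+e$, where $e$ is independent of $x$ with density $1/2+e$ on $[0,1]$, and let the edit rule be $x_1\le y\le x_1+1$. Fix $k\ge2$. Suppose that $(\psi_{ij})$ depends only on the configuration, that each column is supported on the $k$ nearest respondents in Euclidean distance and has at least two positive entries, and that
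\begin{equation}\label{e:bal}
\E\sum_{j\in S_m}\sum_{i\in S_r}\psi_{ij}(x_{i1}-x_{j1})=0 .
\end{equation}
Then, after deletion, the bias of the imputed mean of $y$ lies between $-Cn^{-1/d}$ and $-cn^{-1/d}$ for some constants $c,C>0$ and all large $n$.
\end{pty}

See the Appendix for the proof. Equation~\eqref{e:bal} holds for calibrated probabilities by construction, and for equal probabilities by symmetry. The model is linear, so that these methods are unbiased before deletion. After deletion, the bias is of order $n^{-1/2}$ if $d=2$ and of larger order if $d\ge3$.

\section{Edit-balanced imputation method}\label{s:method}

\subsection{Aim of the method}

Deletion removes the values that a donor can have and the recipient cannot. It does not restore the values that the recipient can have and some donors cannot. The proposed method, called edit-balanced imputation (EBI), therefore calibrates separately for each value $y$, among the respondents for whom $y$ would be admissible. This removes the first order error.

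Nonnegative weights cannot also balance the squared distance to the recipient, so that a curvature error remains. It is removed by a random multiplicative factor. Only the expectation of that factor has to be accurate, and it can therefore be computed from cells so small that they are nearly always empty. The weights are then converted into probabilities by rejection, and the donors are drawn in a balanced way.

Several devices are borrowed. Calibration followed by balanced selection is the scheme of \citet{HT}. Multiplicative bias correction is used in density estimation by \citet{JLN}, and separate subsamples for separate factors are used by \citet{NR}. Rejection with random weights is in the spirit of Bernoulli factories \citep{KO}. The last step is a form of Latin hypercube sampling \citep{MBC}.

The method uses $c_0$ and a polynomial degree $L\ge1$. Put
\[
J=\lceil\log^2n\rceil,\qquad K=J(2J+4),\qquad n'=n/K,\qquad v=h^d=J^2/n' .
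\]
The units are divided into $K$ \emph{folds} according to their labels modulo $K$. Sections~\ref{s:cal} and~\ref{s:cor} describe one \emph{round}, which uses one donor fold and $2J+3$ helper folds. A weight is set to zero if a quantity needed to compute it does not exist.

\subsection{Windows and calibration}\label{s:cal}

Write the inequalities defining the pieces as $a_l^\top x+b_l^\top y\le c_l'$. Consider the cube $W_0=[-h/2,h/2]^d$ and all parallelotopes
\[
\{t\in\mathbb R^d:\ |a_l^\top t|\le\sigma2^{-m_l}\ \text{ for } l\in I\},
\]
where $(a_l)_{l\in I}$ is a basis of $\mathbb R^d$, the $m_l$ are integers between $0$ and $\log_2n$, and $\sigma$ is such that the volume is $v$. The radius of such a set $W$ is $\max_{t\in W}|t|_\infty$. Let $\Wc$ be the family of those sets whose radius is at most $1/J$. It has $O(\log^dn)$ members.

The \emph{window} of $z=(x,y)$ is the set $W\in\Wc$ of smallest radius such that $(x+W)\times\{y\}$ lies in the interior of one piece, ties being broken in a fixed order. Its radius is denoted by $\rho=\rho(z)$. The window is $W_0$ unless $z$ is close to a facet. If there is no window, as happens for $z\notin\Ec$, put $\rho(z)=\infty$.

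If $z$ has window $W$, the respondents of the donor fold with $x_i\in x+W$ receive the raking weights \citep{DS}
\begin{equation}\label{e:rake}
\psi_i(z)\propto\exp(\lambda^\top x_i),\qquad \sum_i\psi_i(z)=1,\qquad\sum_i\psi_i(z)x_i=x .
\end{equation}
In all other cases, $\psi_i(z)=0$. Define the linear functionals
\[
\Lambda_0\varphi=\sum_i\psi_i(z)\varphi(x_i,y),\qquad\Lambda_1\varphi=\varphi(z)-\Lambda_0\varphi,
\]
and put $\mu=\Lambda_0f$ and $\Delta=\Lambda_1f$. Given the configuration, the measure that puts mass $\psi_i(x,y_i)$ at each $y_i$ has expected density $\mu$. The factor needed to obtain $f(z)$ is $1+\Delta/\mu$.

\subsection{Correction of the curvature}\label{s:cor}

Fix an open cube $Q_0$ in each piece. For $z$ in that piece and $0<u\le1$, the cube $Q(z,u)=(1-u)z+uQ_0$ lies in the interior of the piece. Write it as $A\times B$ with $A\subset\mathbb R^d$. Let $\bb(z')$ be the vector of the monomials of degree at most $L$ in $(z'-z)/u$. For the set $V$ of respondents of a helper fold, define
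\begin{equation}\label{e:local}
{\bf A}=\sum_{i\in V,\,x_i\in A}\int_B\bb\bb^\top(x_i,y')\,dy',\qquad
\widehat\Lambda_u=(\Lambda\bb)^\top{\bf A}^{-1}\sum_{i\in V,\,z_i\in Q(z,u)}\bb(z_i).
\end{equation}
This estimator is denoted by $\widehat\mu_u$ for $\Lambda=\Lambda_0$ and by $\widehat\Delta_u$ for $\Lambda=\Lambda_1$. It is used at a fine scale and at a coarse scale,
\[
H=\rho^{(d+2)/(D+2)},\qquad \ell=H^{1/2}.
\]
To estimate $1/\mu$, compute $\widehat\mu_\ell$ on $J$ folds, truncate the results to $[c_0/2,2/c_0]$ to obtain $\bar\mu_1,\dots,\bar\mu_J$, and set
\begin{equation}\label{e:inv}
R=\frac{c_0}2\sum_{k=0}^J\ \prod_{t=1}^k\Big(1-\frac{c_0}2\bar\mu_t\Big).
\end{equation}
Two versions $R_1,R_2$ of $R$ and the estimators $\widehat\Delta_\ell,\widehat\Delta_H,\widehat\mu_H$ are computed on disjoint helper folds. The correction $M(z)$ is the truncation to $[-1,1]$ of
\begin{equation}\label{e:M}
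\widetilde M(z)=R_1\widehat\Delta_\ell+R_2\big(\widehat\Delta_H-R_1\widehat\Delta_\ell\,\widehat\mu_H\big),
\end{equation}
which is one Newton step for the equation $\mu M=\Delta$. The weight of respondent $i$ of the donor fold for recipient $j$ is
\begin{equation}\label{e:omega}
\omega_{ij}=\psi_i(x_j,y_i)\{1+M(x_j,y_i)\}.
\end{equation}
It is nonnegative, and it vanishes if $(x_j,y_i)$ violates an edit rule.

\subsection{Obtaining the imputation probabilities}

The weights~\eqref{e:omega} have a random sum, and dividing by this sum would introduce a new bias. Algorithm~\ref{a:one} uses independent rounds instead.

\begin{algorithm}[ht]\small
\caption{Drawing one candidate value for recipient $j$}\label{a:one}
\begin{itemize}
\item \emph{Initialization.} Renumber the folds by a uniformly random cyclic shift. Cut them into $J$ consecutive blocks of $2J+4$ folds, one for each round. The first fold of a block is its donor fold.
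\item \emph{Rounds.} For $t=1,\dots,J$, compute the weights~\eqref{e:omega} from block $t$. Select at most one respondent, $i$ having probability $\omega_{ij}/\max(4,\sum_a\omega_{aj})$. If $i$ is selected, return $y_i$ and stop.
\item \emph{Default.} Return the value of the nearest respondent $i$ such that $(x_j,y_i)\in\Ec$. If the file contains no such respondent, return any admissible value.
\end{itemize}
\end{algorithm}

\subsection{Selection of the donors}

Algorithm~\ref{a:two} coordinates the recipients in order to remove the imputation variance. Each recipient takes each of its candidates with the same probability, so that $y_j^*$ has the same law as the output of Algorithm~\ref{a:one}.

\begin{algorithm}[ht]\small
\caption{Balanced selection}\label{a:two}
\begin{itemize}
\item \emph{Candidates.} Let $T=\max(2,\lceil\log\log n\rceil)$. Run Algorithm~\ref{a:one} independently $T$ times for each recipient $j$, to obtain $y_{j1},\dots,y_{jT}$.
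\item \emph{Groups.} Divide a fixed cube containing $\Ec$ into $T^D$ equal cubic cells. The type of $j$ is the ordered list of the cells of $(x_j,y_{j1}),\dots,(x_j,y_{jT})$. Form as many disjoint groups of $T$ recipients of the same type as possible.
\item \emph{Selection.} Independently in each group, assign the numbers $1,\dots,T$ to the members by a uniformly random bijection. Give independent uniform numbers to the remaining recipients. A recipient with number $t$ receives $y_j^*=y_{jt}$.
\end{itemize}
\end{algorithm}

\section{Properties of the imputed estimators}\label{s:prop}

The results, all proved in the Appendix, involve the exponent and the threshold
\[
\gamma=\frac1d\Big\{\min(s,2)+(s-2)_+\frac{d+2}{D+2}\Big\},\qquad
s^*=\frac d2+\frac{q\,(d-4)_+}{2(d+2)} .
\]
The exponent increases with $s$ and equals $1/2$ at $s=s^*$.

\subsection{Limit for all imputation methods}

\begin{thm}\label{t:lower}
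Suppose that $\Pc(s,2c_0)$ contains a law with $\theta\le1-c_0$. There is a constant $c>0$ such that, for all large $n$ and every imputation method,
\[
\sup_{\Pc(s,c_0)}\MN_n\ge cn^{-\gamma},\qquad
\sup_{\Pc(s,c_0)}\MAE_n\ge c\,(n^{-1/2}+n^{-\gamma}).
\]
This remains true if $p$ and $\theta$ are those of the given law and are known.
\end{thm}

The hypothesis only says that nonresponse occurs and that the class leaves room for perturbations. The method is not required to use donors or to respect the edit rules. The bound on $\MN_n$ also covers multiple imputation and fractional imputation with nonnegative fractions, because drawing one of the imputed values at random leaves the bias unchanged.

\subsection{Matching noise of the proposed method}

\begin{thm}\label{t:upper}
Every record completed by EBI satisfies the edit rules. Its imputed value is that of a respondent whenever some respondent has a value admissible for this record. For every $s\le L+1$, there is a constant $C$ such that, for all large $n$,
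\[
\sup_{\Pc(s,c_0)}\MN_n\le(\log n)^Cn^{-\min(\gamma,1)},\qquad
\sup_{\Pc(s,c_0)}\MAE_n\le Cn^{-1/2}+(\log n)^Cn^{-\gamma}.
\]
\end{thm}

Under the hypothesis of Theorem~\ref{t:lower}, the minimax matching noise is therefore $n^{-\gamma}$ when $\gamma\le1$, and the minimax mean absolute error is $n^{-\min(\gamma,1/2)}$ for every $s$, both up to logarithmic factors. The scales used by EBI do not depend on $s$, so that one procedure serves all $s\le L+1$.

In particular, a completed file can be uniformly root-$n$ consistent if $s>s^*$ and cannot if $s<s^*$. For one mean with a regression function of smoothness $s$, signed weights need only $s\ge d/2$ \citep{HM}. From $d=5$ onwards a completed file needs more, and the excess is proportional to the number of imputed variables.

\begin{rem}
For the window $W_0$, the expected number $nH^D$ of records in a fine cube tends to zero polynomially. The optimal method thus uses the density at a resolution where no histogram is consistent. A helper falls in the fine cube of a candidate only rarely, and then changes its weight appreciably. Theorem~\ref{t:lower} reflects the fact that such a change cannot reduce a probability by more than its whole value.
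\end{rem}

\subsection{Asymptotic efficiency}

Let $\bar g(x)=\int g(x,y)f(x,y)\,dy$. If $\bar g$ and $\theta$ were known, one could use
\[
\widehat G_{\rm eff}=\frac1n\sum_{i=1}^n\Big[\bar g(x_i)+\frac{r_i}{\theta(x_i)}\{g(z_i)-\bar g(x_i)\}\Big],
\]
which attains the efficiency bound of the nonparametric missing at random model \citep{RRZ}.

\begin{thm}\label{t:eff}
Fix a law in $\Pc(s,c_0)$ with $s^*<s\le L+1$. Under EBI, for every bounded measurable $g$,
\[
\sqrt n\,\E\big|\widehat G_I-\widehat G_{\rm eff}\big|\to0
\qquad\text{and}\qquad n\,\E\,\Var_I(\widehat G_I)\to0 .
\]
Consequently, $\sqrt n(\widehat G_I-G)$ converges in law to a centered normal variable with variance
\[
\Var\,\bar g(x)+\E\,\frac{\Var\{g(z)\mid x\}}{\theta(x)} .
\]
The two limits in the first display also hold for a uniformly bounded sequence $g_n$ that converges in $L_1(\Ec)$.
\end{thm}

The file is produced without knowledge of $g$, and $g$ need not be continuous. By the delta method, the result extends to domain means, correlations and least squares coefficients, provided that their denominators are nonsingular.

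\section{Conclusion}\label{s:concl}

Under (A1) to (A3), real donors and linear inequality edit rules are compatible with the best rate of mean absolute error that any completed file can have, up to logarithmic factors. Above the threshold $s^*$, they are compatible with full efficiency. Deleting inconsistent donors does not achieve this, even when the probabilities were balanced beforehand.

The results are asymptotic. The numbers of folds were chosen for the proofs and are too large for routine use. The logarithmic factors, the case $s=s^*$ and the exact matching noise for $\gamma>1$ are not settled. Complex sampling designs, variance estimation and densities that approach zero have not been treated. Neither have equalities that tie $y$ to a continuous auxiliary variable, which a copied value satisfies with probability zero.

\appendix

\section*{Proof of Property~\ref{p:delete}}

In the whole Appendix, $n$ is large and $c,C$ are positive constants that may change from line to line. They do not depend on $n$, on $g$ or on the law within its class. A quantity is \emph{negligible} if it is uniformly smaller than every power of $1/n$.

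\begin{proof}
The event that there are fewer than $k$ respondents has negligible probability and is ignored. Let $\delta_{ij}=x_{i1}-x_{j1}$ and let $\rho_j$ be the distance from $x_j$ to its $k$th nearest respondent. A ball of radius $u\le1$ centered in the cube has probability at least $cu^d$, so that a binomial tail bound gives $\E\rho_j^2\le Cn^{-2/d}$.

Donor $i$ is deleted if $e_i+\delta_{ij}\notin[0,1]$, which has conditional probability at most $3|\delta_{ij}|/2$. The variable $e$ has mean $7/12$, and its density is $1/2$ at $0$ and $3/2$ at $1$. The function $\E(e+\delta\mid 0\le e+\delta\le1)$ thus has right derivative $1-\frac32\cdot\frac5{12}=\frac9{24}$ and left derivative $1-\frac12\cdot\frac7{12}=\frac{17}{24}$ at $\delta=0$, and
\[
\E(e+\delta\mid0\le e+\delta\le1)=\tfrac7{12}+\tfrac{13}{24}\delta-\tfrac16|\delta|+O(\delta^2),\qquad|\delta|<1 .
\]
Given the configuration and the set of donors deleted for $j$, the rescaled column is fixed and the $e_i$ remain independent. The $\ell_1$ distance between the rescaled and the original column is at most twice the deleted mass, whose expectation is $O(\rho_j)$. All donors are deleted with probability $O(\rho_j^2)$, since there are at least two. Hence
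\[
\E_m(y_j^*-y_j)=\sum_i\psi_{ij}\big(\tfrac{13}{24}\delta_{ij}-\tfrac16|\delta_{ij}|\big)+O(\rho_j^2).
\]
By~\eqref{e:bal}, the bias is $-(6n)^{-1}\E\sum_{i,j}\psi_{ij}|\delta_{ij}|+O(n^{-2/d})$. It is $O(n^{-1/d})$ because $|\delta_{ij}|\le\rho_j$.

For the other inequality, condition on $x_j$ and $r_j=0$, and choose $C_1$ such that $\rho_j\le C_1n^{-1/d}$ with probability at least $3/4$. The expected number of respondents within this distance with $|\delta_{ij}|\le\eta n^{-1/d}$ is at most $C\eta\le1/4$ for a small constant $\eta$. With probability at least $1/2$, therefore, $\sum_i\psi_{ij}|\delta_{ij}|\ge\eta n^{-1/d}$.
\end{proof}

\section*{Proof of Theorem~\ref{t:lower}}

The proof averages over local perturbations, as in Assouad's method \citep{Tsy}. The usual two-point inequality is replaced by a one-sided bound on the likelihood ratio.

\begin{proof}
Let $(p,\theta,f_0)$ be the given law. With small constants $c_1,c_2$, put $h_0=c_1n^{-1/d}$ and, in this proof only,
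\[
H=h_0,\ \ \delta=h_0^s\quad\text{if }s\le2,\qquad
H=(c_2h_0^2/n)^{1/(D+2)},\ \ \delta=h_0^2H^{s-2}\quad\text{if }s>2 .
\]
In both cases $h_0\le H\to0$, and $\delta$ is a constant multiple of $n^{-\gamma}$.

\emph{A family of laws.} Fix a cube $A_0\times B_0$ in the interior of a piece. Place at least $cH^{-d}$ disjoint cubes $A$ of side $H$ in $A_0$, and at least $cH^{-q}$ disjoint cubes $B$ of side $H$ in one half of $B_0$. Let $\zeta$ be a fixed smooth probability density supported in the other half. Let $u_A(x)=(x-x_A)/H$, where $x_A$ is the center of $A$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-1/2,1/2)^d$ and equal to $1$ on $[-1/4,1/4]^d$. Let $\kappa_B$ be the analogous function on $\mathbb R^q$, translated and rescaled to $B$, and let $\bar\kappa=\int\kappa_B=c_\kappa H^q$.

Let $a=(a_{AB})$ be a family of polynomials of degree at most $2$ on $\mathbb R^d$, with coefficients in $[-2d,2d]$. Define
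\[
f_a(x,y)=f_0(x,y)+\eta H^s\sum_{A,B}(a_{AB}\chi)\{u_A(x)\}\,\{\kappa_B(y)-\bar\kappa\zeta(y)\}.
\]
The perturbation integrates to zero in $y$. The cubes are disjoint and $\sum_B\bar\kappa\le C$, so that its H\"older norm of order $s$ is at most $C\eta$. For a small constant $\eta$, every $(p,\theta,f_a)$ belongs to $\Pc(s,c_0)$. Put
\[
\nu_a(B\mid x)=\frac1n\sum_{j=1}^n\Pr_a(y_j^*\in B\mid x_j=x,r_j=0),\qquad
e_a(B,x)=\Big|\nu_a(B\mid x)-\int_Bf_a(x,y)\,dy\Big| .
\]
Take $g(x,y)$ equal to the sign of this difference on each $A\times B$, and zero elsewhere. Since $p(1-\theta)\ge c$, the matching noise under $f_a$ satisfies
\begin{equation}\label{e:MNlow}
\MN_n\ge c\sum_{A,B}\int_Ae_a(B,x)\,dx .
\end{equation}

\emph{Two laws.} Fix $A$, $B$ and a point $x$ with $u_0=u_A(x)\in[-1/4,1/4]^d$. Let
\[
\pi(u)=1\quad\text{if }s\le2,\qquad\pi(u)=(h_0/H)^2-|u-u_0|_2^2\quad\text{if }s>2 .
\]
The coefficients of $\pi$ lie in $[-d,d]$. Suppose that those of $a_{AB}$ do too, and let $a'$ be obtained from $a$ by adding $\pi$ to $a_{AB}$. Then
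\[
f_{a'}-f_a=\eta w\,(\kappa_B-\bar\kappa\zeta),\qquad w=H^s(\pi\chi)\circ u_A .
\]
We have $w(x)=\delta$ and $\int w^+\le C\delta h_0^d$. Moreover, $w^-\le CH^s\1_A$, and $w^-=0$ if $s\le2$. Let $\tilde\nu$ correspond to the intermediate conditional density $\tilde f=f_a-\eta w^-(\kappa_B-\bar\kappa\zeta)$.

Let $s>2$. Removing mass from $B$ can only lower the likelihood ratio, so that $\tilde f/f_a\le1+C\eta H^{s+q}\1_A$. As $nH^d$ is a positive power of $n$ up to a constant, $A$ contains at most $CnH^d$ units except with negligible probability. The likelihood ratio of the observed data is then at most $\exp(C\eta nH^{s+D})=\exp(C\eta c_2\delta)$. Up to a negligible term,
\[
\tilde\nu(B\mid x)\le(1+C\eta c_2\delta)\,\nu_a(B\mid x),
\]
and this is trivial for $s\le2$. Next, the total variation distance between the laws of the data under $\tilde f$ and $f_{a'}$ is at most $Cn\eta\bar\kappa\int w^+$. Hence
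\[
\nu_{a'}(B\mid x)\le\tilde\nu(B\mid x)+C\eta c_1^d\,\delta H^q .
\]
On the other hand, the true probability of $B$ at $x$ increases by $\eta\delta\bar\kappa$ from $a$ to $a'$. Using $\nu_a(B\mid x)\le CH^q+e_a(B,x)$, we obtain, up to a negligible term,
\[
\eta c_\kappa\delta H^q\le e_{a'}(B,x)+2e_a(B,x)+C\eta(c_1^d+c_2)\,\delta H^q .
\]
Here $C$ does not depend on $c_1$ or $c_2$. For small $c_1,c_2$, it follows that $e_{a'}(B,x)+2e_a(B,x)\ge c\delta H^q$.

\emph{Averaging.} Draw all coefficients of $a$ independently and uniformly in $[-2d,2d]$. The event that those of $a_{AB}$ lie in $[-d,d]$ has a constant probability. By translation invariance, the integral of $e_{a'}(B,x)$ over this event is at most the mean of $e_a(B,x)$. This mean is therefore at least $c\delta H^q$, for every $A$, $B$ and $x$ as above. These points $x$ form a set of volume at least $c$, and there are at least $cH^{-q}$ cubes $B$. By~\eqref{e:MNlow}, the mean of $\MN_n$ over $a$ is at least $c\delta$.

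Finally, $\MAE_n\ge\MN_n$, and a fixed nonconstant function $g$ of $x$ alone gives $\MAE_n\ge cn^{-1/2}$ by the central limit theorem.
\end{proof}

\section*{Proofs of Theorems~\ref{t:upper} and~\ref{t:eff}}

Eight lemmas are needed. We write $X\lesssim Y$ for $X\le C(\log n)^CY$, so that $K\lesssim1$ and $v\lesssim1/n$. We assume that $|g|\le1$ and that $g=0$ outside $\Ec$.

Let $\Omega$ be the event that, for every fold and every parallelotope $A\subset\mathbb R^d$,
\begin{itemize}
\item the fold has at most $C(J+n'|A|)$ units with $x_i\in A$;
\item it has at least $cn'|A|$ respondents with $x_i\in A$, provided that $A\subset\Xc$ and $n'|A|\ge J$.
\end{itemize}
This event depends only on the configuration. Let $\Omega'$ be the event that every fold has at most $C(J+n'|Q|)$ respondents with $z_i\in Q$, for every cube $Q\subset\mathbb R^D$. For the empirical law $P_N$ of $N$ independent draws from $P$, and a class of sets with shatter coefficient $\mathcal S$, the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL} give
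\[
\Pr\Big\{\sup_A\frac{|P_N(A)-P(A)|}{\max\{P_N(A),P(A)\}^{1/2}}>t\Big\}\le8\,\mathcal S(2N)\,e^{-Nt^2/4}.
\]
Our classes have polynomial shatter coefficients. Taking for $Nt^2$ a small multiple of $J$ shows that $\Omega$ and $\Omega'$ fail with negligible probability.

For a point $z$ with a window, put $\epsilon=\epsilon(z)=(\rho/H)^2=\rho^{2q/(D+2)}$, and put $\epsilon(z)=0$ otherwise. We have $h/2\le\rho\le H\le\ell$, and $\ell$ and $\epsilon$ tend to zero uniformly because $\rho\le1/J$. Furthermore, $\epsilon H^{-D}=\rho^{-d}$, and $\ell^D\ge\rho^{(d+2)/2}\ge\rho^d$ because $d\ge2$. Thus
\begin{equation}\label{e:scales}
n'\rho^d\ge cJ^2,\qquad\frac{\epsilon}{n'H^D}\le\frac C{J^2},\qquad n'\ell^D\ge cJ^2 .
\end{equation}

The first lemma says that long windows are rarely needed. It is in the spirit of the estimates of \citet{BL} for the boundary layer of a polytope.

\begin{lem}\label{l:window}
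For every $\beta>0$, $\int_\Ec\min\{\rho(z),1\}^\beta\,dz\lesssim n^{-\min(\beta/d,1)}$. In particular, $\int\epsilon(z)\,dz\lesssim n^{-c}$.
\end{lem}

\begin{proof}
Let $h\le u\le1/J$ and let $z$ be interior to a piece. Let $\delta_l=c_l'-a_l^\top x-b_l^\top y>0$ be the slacks of the inequalities of this piece. Let $w_l$ be the largest power of $1/2$ not exceeding $\min(\delta_l,c_3u)$, where $c_3$ is a small constant. The $a_l$ span $\mathbb R^d$ because the piece is bounded. Choose a set $I$ of $d$ indices that maximizes $|\det(a_l/w_l)_{l\in I}|$. By Cramer's rule, every $a_l/w_l$ is a combination of those indexed by $I$, with coefficients in $[-1,1]$. On
\[
W'=\{t:\ |a_l^\top t|\le w_l/(2d)\ \text{ for } l\in I\},
\]
we therefore have $|a_l^\top t|\le w_l/2<\delta_l$ for all $l$. Hence $(x+W')\times\{y\}$ lies in the interior of the piece. The radius of $W'$ is at most $u$ if $c_3$ is small, and $|W'|$ is of the exact order of $\prod_{l\in I}\min(\delta_l,u)$.

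If $|W'|\ge v$, then $w_l\ge cv\ge1/n$ for $l\in I$, and shrinking $W'$ to volume $v$ gives a member of $\Wc$. Consequently, $\rho(z)>u$ implies that $\prod_{l\in I}\min(\delta_l,u)\le Cv$ for some basis $I$. For fixed $y$ and $I$, the map $x\mapsto(\delta_l)_{l\in I}$ is an affine bijection with a fixed linear part. Markov's inequality with exponent $\alpha=1-1/\log n$ gives
\[
|\{z\in\Ec:\rho(z)>u\}|\le Cv^\alpha\Big\{\int_0^C\min(\delta,u)^{-\alpha}\,d\delta\Big\}^d\le C(\log n)^d\,v\,u^{-d}.
\]
The set $\{\rho\le h\}$ contributes at most $Ch^\beta$ to the integral, each dyadic shell $\{u<\rho\le2u\}$ contributes $\lesssim vu^{\beta-d}$, and $\{\rho>1/J\}$ contributes $\lesssim v$. Summing these terms proves the lemma.
\end{proof}

\begin{lem}\label{l:rake}
Suppose that $\Omega$ holds, that $W\in\Wc$ and that $x+W\subset\Xc$. Let $N$ be the number of respondents of a fold in $x+W$, and let $t_i$ be their images under an affine map of $x+W$ onto $[-1,1]^d$. Then $cJ^2\le N\le CJ^2$, the weights~\eqref{e:rake} exist and are unique, and $|N\psi_i-1|\le C|\bar t|$, where $\bar t$ is the mean of the $t_i$. In particular, $\psi_i\le C/J^2$.
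\end{lem}

\begin{proof}
The bounds on $N$ follow from $n'v=J^2$. Each of the $2^d$ corner cubes $\prod(\pm[1/2,1])$ contains at least $cN$ of the $t_i$. The function $\phi(\lambda)=N^{-1}\sum_i\exp(\lambda^\top t_i)$ therefore satisfies $\phi(\lambda)\ge c\exp(|\lambda|_1/2)$, and on a bounded set its Hessian is at least a positive constant times the identity. Since $\phi(0)=1$, it has a unique minimizer $\lambda$, which is bounded. Strong convexity gives $|\lambda|\le C|\nabla\phi(0)|=C|\bar t|$. The equation $\nabla\phi(\lambda)=0$ is the calibration equation, and $N\psi_i=\exp(\lambda^\top t_i)/\phi(\lambda)$.
\end{proof}

\begin{lem}\label{l:local}
Suppose that $\Omega$ holds, that $z$ has a window and that $\rho\le u\le1$. The number of terms in the second sum of~\eqref{e:local} has conditional mean at most $Cn'u^D$. Each term contributes at most $C/(n'u^D)$ to $|\widehat\mu_u|$ and at most $C(\rho/u)^2/(n'u^D)$ to $|\widehat\Delta_u|$. With $e(u)=\rho^{\min(s,2)}u^{(s-2)_+}$,
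\[
c_0\le\mu\le1/c_0,\quad|\Delta|\le Ce(1),\quad|\E_m\widehat\mu_u-\mu|\le Cu^s,\quad|\E_m\widehat\Delta_u-\Delta|\le Ce(u).
\]
\end{lem}

\begin{proof}
By~\eqref{e:scales}, the fold has at most $Cn'u^d$ respondents with $x_i\in A$, and each has $y_i\in B$ with probability at most $Cu^q$. This is the first claim.

Let $P=a^\top\bb$ with $|a|=1$. The rescaled cube $\{Q(z,u)-z\}/u=Q_0-z$ ranges over a compact family, so that $\int_{Q(z,u)}P^2\ge cu^D$. The function $x'\mapsto\int_BP^2(x',y')\,dy'$ has Lipschitz constant $Cu^{q-1}$ on $A$. Divide $A$ into $k^d$ equal cubes, where $k$ is a large constant. The lower counts in $\Omega$ apply to each of them and give
\[
a^\top{\bf A}a\ge cn'\Big(\int_{Q(z,u)}P^2-Cu^D/k\Big)\ge c\,n'u^D .
\]
We have $|\bb|\le C$ on $Q(z,u)$ and $|\Lambda_0\bb|\le C$. By~\eqref{e:rake}, $\Lambda_1$ vanishes on affine functions, whence $|\Lambda_1\bb|\le C(\rho/u)^2$. The bounds on the terms follow.

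The points $(x_i,y)$ with $\psi_i(z)>0$ lie in the interior of the piece of $z$. This gives the bounds on $\mu$ and, by Taylor's formula, the bound on $\Delta$. Now let $P$ be the Taylor polynomial of $f$ at $z$, of degree $\lceil s\rceil-1\le L$. On the piece, $|f(z')-P(z')|\le C|z'-z|^s$. The expression
\[
\E_m\widehat\Lambda_u=(\Lambda\bb)^\top{\bf A}^{-1}\sum_{i\in V,\,x_i\in A}\int_B(\bb f)(x_i,y')\,dy'
\]
is linear in $f$, and equals $\Lambda P$ when $f$ is replaced by $P$. Hence $|\E_m\widehat\Lambda_u-\Lambda f|\le C|\Lambda\bb|u^s+C\rho^s$. It remains to note that $\rho^2u^{s-2}+\rho^s\le2e(u)$.
\end{proof}

\begin{lem}\label{l:M}
Suppose that $\Omega$ holds and that $z$ has a window. Then
\[
|\mu\,\{1+\E_mM(z)\}-f(z)|\le C\rho^{d\gamma},\qquad\E_m|M(z)|\le C\epsilon .
\]
\end{lem}

\begin{proof}
All probabilities are conditional on the configuration. The variables involved are bounded by a fixed power of $n$, and $\rho\ge1/n$. Events of negligible probability can therefore be absorbed in the error terms.

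By Lemma~\ref{l:local} and~\eqref{e:scales}, $\widehat\mu_\ell$ is a sum of independent terms bounded by $C/J^2$, with variance at most $C/J^2$ and mean $\mu+O(\ell^s)$. By Bernstein's inequality, it is truncated with negligible probability. Thus $\E_m\bar\mu_t=\mu+O(\ell^s)$. The factors in~\eqref{e:inv} lie in $[0,1-c_0^2/4]$, so that $R$ is a bounded function of $(\bar\mu_t)_t$ with Lipschitz constant $C$ for the maximum norm. It equals $1/\mu+O(e^{-cJ})$ when all its arguments equal $\mu$. By independence, $\E_mR$ is its value at $(\E_m\bar\mu_t)_t$. Hence $\E_mR=1/\mu+O(\ell^s)$.

Let $m_0=\E_m(R_1\widehat\Delta_\ell)$. Independence, Lemma~\ref{l:local} and the inequality $e(1)u^s\le e(u)$ give $m_0=\Delta/\mu+O\{e(\ell)\}$ and $|m_0|\le Ce(1)$. With $\bar R=\E_mR_2$, independence also gives
\[
\E_m\widetilde M-\frac\Delta\mu=\Big(m_0-\frac\Delta\mu\Big)(1-\bar R\mu)+\bar R(\E_m\widehat\Delta_H-\Delta)-\bar Rm_0(\E_m\widehat\mu_H-\mu).
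\]
The right side is $O\{e(\ell)\ell^s+e(H)+e(1)H^s\}$. Since $\ell^2=H$, this is $O\{e(H)\}$, and $e(H)=\rho^{d\gamma}$.

It remains to control the truncation of $\widetilde M$. By Bernstein's inequality, each helper fold has at most $C(J+n'u^D)$ records in $Q(z,u)$, for $u=H$ and $u=\ell$, except with negligible probability. In that case, Lemma~\ref{l:local} and~\eqref{e:scales} yield
\begin{equation}\label{e:size}
|\widehat\Delta_\ell|\le C\epsilon,\qquad
|\widehat\Delta_H|+\epsilon|\widehat\mu_H|\le C\epsilon\,\frac{J+n'H^D}{n'H^D}\le C(J^{-1}+\epsilon).
\end{equation}
Then $|\widetilde M|\le1$ and $M=\widetilde M$. Since $\mu+\Delta=f(z)$, the first claim follows. The second follows from independence and the bounds $\E_m|\widehat\Delta_u|\le C(\rho/u)^2$ and $\E_m|\widehat\mu_H|\le C$.
\end{proof}

Let $\Psi_{ij}$ be the probability, given the observed data, that Algorithm~\ref{a:one} selects $i$ in one of its rounds. Put $g_j=\sum_i\Psi_{ij}\,g(x_j,y_i)$.

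\begin{lem}\label{l:law}
Let $\beta(x)=\int\1_\Ec(x,y)\min\{\rho(x,y),1\}^{d\gamma}\,dy$. On $\Omega$, uniformly in $|g|\le1$,
\[
|\E_mg_j-\bar g(x_j)|+\E_m\Big(1-\sum_i\Psi_{ij}\Big)\lesssim\beta(x_j)+n^{-1}.
\]
\end{lem}

\begin{proof}
Condition on the configuration and on the shift, and consider one round. The correction is computed outside the donor fold. The measure with mass $\omega_{ij}$ at $y_i$ therefore has expected density $\mu(1+\E_mM)$ at the points $(x_j,y)$ that have a window, and zero elsewhere. By Lemma~\ref{l:M}, this density is within $C\beta(x_j)$ of $f(x_j,\cdot)$ in $L_1$.

The sum $\sum_i\psi_i(x_j,y_i)$ has independent terms in $[0,C/J^2]$. Its mean is $\int\mu\,dy\le1+o(1)$, because $\Delta$ tends to zero uniformly. By Bernstein's inequality, it exceeds $2$ with negligible probability, and so does $\frac12\sum_i\omega_{ij}$. The subprobability law of the value selected in the round is thus within $C\beta(x_j)$ of $f(x_j,\cdot)/4$ in $L_1$, up to a negligible term.

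The rounds use disjoint folds and are independent. Replace their laws by $f(x_j,\cdot)/4$, one at a time. Each replacement changes the law of the first selected value by at most twice the above distance. After $J$ replacements, this law is $\{1-(3/4)^J\}f(x_j,\cdot)$. Both bounds follow.
\end{proof}

The variable $g_j$ is now compared with a linear statistic. If $x_j+W_0\subset\Xc$, let $\psi^0_{ij}$ be the raking weight of respondent $i$, within its own fold, on $x_j+W_0$. Otherwise, let $\psi^0_{ij}=0$. These weights depend only on the configuration. Put
\[
g_j^0=\frac1K\sum_{i\in S_r}\psi_{ij}^0\,g(x_j,y_i),\qquad Z=\sum_{j\in S_m}(g_j-g_j^0).
\]

\begin{lem}\label{l:ES}
Uniformly in $|g|\le1$, $\E\{\1_\Omega\Var_m(Z)\}\lesssim n^{1-c}$.
\end{lem}

\begin{proof}
We work on $\Omega$. For a given shift, the conditional mean that defines $g_j$ is a $1$-Lipschitz function of the weights of all rounds, for the $\ell_1$ norm. Indeed, $\omega\mapsto\omega/\max(4,|\omega|_1)$ is $\frac12$-Lipschitz, and changing the selection probabilities of one round changes the result by at most twice their $\ell_1$ change.

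\emph{Size of $g_j-g_j^0$.} If every $\omega_{ij}$ is replaced by $\psi_{ij}^0$, then $g_j$ becomes $\{1-(3/4)^J\}g_j^0$, because the donor fold of each round is uniformly distributed. In a given round,
\[
\sum_i|\omega_{ij}-\psi^0_{ij}|\le\sum_i\psi_i(x_j,y_i)|M(x_j,y_i)|+\sum_i|\psi_i(x_j,y_i)-\psi_{ij}^0| .
\]
By Lemma~\ref{l:M}, the first sum has conditional mean at most $C\int\epsilon(x_j,y)\,dy$. A term of the second sum vanishes unless $(x_j,y_i)$ lies in the set $\partial_h$ of points within distance $h$ of a facet, for the maximum norm. Its conditional mean is thus at most $C|\{y:(x_j,y)\in\partial_h\}|$. Since $|\partial_h|\le Ch$, Lemma~\ref{l:window} gives
\begin{equation}\label{e:close}
\E\Big(\1_\Omega\sum_j|g_j-g_j^0|\Big)\lesssim n^{1-c}.
\end{equation}

\emph{The Efron--Stein inequality.} Let $\nabla_i$ denote the change caused by replacing $z_i$ with $z_i'=(x_i,y_i')$, where $y_i'$ is a conditionally independent copy of $y_i$. Then $\Var_m(Z)\le\frac12\sum_{i\in S_r}\E_m(\nabla_iZ)^2$ \citep[Theorem~3.1]{BLM}. Call $i$ and $j$ \emph{near} if $x_i-x_j\in W$ for some $W\in\Wc$. Each unit is near $\lesssim1$ units. If $i$ is not near $j$, it has weight zero for $j$, and $\nabla_ig_j^0=0$. Hence
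\[
|\nabla_iZ|\le\sum_{j\text{ near }i}|\nabla_i(g_j-g_j^0)|+U_i,\qquad U_i=\sum_{j\text{ not near }i}|\nabla_ig_j| .
\]
By the Cauchy--Schwarz inequality and $|g_j-g_j^0|\le2$, the first terms contribute $\lesssim\sum_j\E_m|g_j-g_j^0|$ to the Efron--Stein sum. This is controlled by~\eqref{e:close}. Since $U_i\le2n$ and $\Omega'$ fails with negligible probability, it suffices to prove that
\begin{equation}\label{e:two}
\E\Big(\1_{\Omega\cap\Omega'}\sum_iU_i\Big)\lesssim n^{1-c},\qquad\text{and}\qquad U_i\lesssim1\ \text{ on }\Omega\cap\Omega'.
\end{equation}

\emph{Influence of a helper.} Both bounds are preserved by averaging, so that the shift may be fixed. If $i$ belongs to a donor fold, it has no influence on recipients that are not near it. Otherwise it is a helper in one round, and the Lipschitz property gives
\begin{equation}\label{e:U}
U_i\le\sum_j\sum_a\psi_a(z_{ja})\,|\nabla_iM(z_{ja})|,\qquad z_{ja}=(x_j,y_a),
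\end{equation}
where $a$ runs over the donor fold of that round. Call the folds of $\widehat\Delta_H$ and $\widehat\mu_H$ fine, and the other helper folds coarse. Put
\[
\kappa_u(z,i)=\frac{\1\{z_i\in Q(z,u)\}+\1\{z_i'\in Q(z,u)\}}{n'u^D},\qquad
\Gamma(z)=\sum_{b\text{ fine}}\frac{\1\{z_b\in Q(z,H)\}}{n'H^D}.
\]
Expression~\eqref{e:M} is affine in each of its five ingredients, and $i$ enters only one of them. The variables $R_1,R_2$ are bounded and Lipschitz in their arguments, and~\eqref{e:size} holds on $\Omega'$ for all $z$. Lemma~\ref{l:local} therefore gives, on $\Omega'$,
\begin{equation}\label{e:infl}
|\nabla_iM(z)|\le
\begin{cases}
C\epsilon\,\kappa_H(z,i)&\text{if $i$ is in a fine fold,}\\
C\epsilon\,\{1+\Gamma(z)\}\,\kappa_\ell(z,i)&\text{if $i$ is in a coarse fold.}
\end{cases}
\end{equation}
For fixed $z$, the sum of $\E_m\kappa_u(z,i)$ over a fold is at most $C$, and $\E_m\Gamma(z)\le C$. Distinct folds are independent. The right side of~\eqref{e:infl}, summed over the helpers of the round, thus has conditional mean at most $CJ\epsilon(z)$. Integrating over $y_a$ in~\eqref{e:U} and summing over the rounds gives a bound $\lesssim\sum_j\int\epsilon(x_j,y)\,dy$. Lemma~\ref{l:window} yields the first part of~\eqref{e:two}.

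For the second part, consider the terms of~\eqref{e:U} for which $z_{ja}$ has a given window. This fixes $\rho$, $H$, $\ell$ and $\epsilon$. Let $u=H$ if $i$ is in a fine fold and $u=\ell$ otherwise. In a nonzero term, $|z_a-z_{ja}|_\infty\le\rho\le u$, so that $z_a$ lies within $Cu$ of $z_i$ or of $z_i'$. On $\Omega'$ there are at most $C(J+n'u^D)$ such $a$, and each is near $\lesssim1$ recipients. Moreover, $\epsilon(1+\Gamma)\le C$ on $\Omega'$, by~\eqref{e:scales}. These terms therefore add up to
\[
\lesssim\epsilon\,\frac{J+n'H^D}{n'H^D}\quad\text{in the fine case},\qquad
\lesssim\frac{J+n'\ell^D}{n'\ell^D}\quad\text{in the coarse case}.
\]
Both ratios are bounded, by~\eqref{e:scales}, and there are $\lesssim1$ windows. This proves~\eqref{e:two}.
\end{proof}

Put $\varphi(x,y)=g(x,y)\{1-\theta(x)\}/\theta(x)$ on $\Ec$ and $\varphi=0$ elsewhere. For $i\in S_r$, let
\[
\xi_i(y)=\frac1K\sum_{j\in S_m}\psi_{ij}^0\,g(x_j,y)-\varphi(x_i,y).
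\]

\begin{lem}\label{l:lin}
The quantity $n^{-1}\E[\1_\Omega\Var_m\{\sum_{i\in S_r}\xi_i(y_i)\}]$ is at most $C$. For a fixed law and a fixed $g$, it tends to zero.
\end{lem}

\begin{proof}
On $\Omega$, at most $CKJ^2$ recipients lie in $x_i+W_0$, and $\psi_{ij}^0\le C/J^2$. Since $\theta\ge c_0^2$, we have $|\xi_i|\le C$. By conditional independence, the variance is at most $C\sum_i\int|\xi_i(y)|\,dy\le Cn$.

For the limit, put $p_r=p\theta$ and $\psi_{ij}^1=\1\{x_i-x_j\in W_0\}/\{n'v\,p_r(x_j)\}$. Condition on $r_j=0$ and $x_j=x$, where $x$ is a Lebesgue point of $p_r$ in the interior of $\Xc$. Almost every point of $\Xc$ is of this kind. Use the notation of Lemma~\ref{l:rake} for one fold and the window $W_0$. The variables $N/(n'v)$ and $\sum_it_i/(n'v)$ have variances $O(J^{-2})$, and their means tend to $p_r(x)$ and $0$, uniformly over the folds. On $\Omega$, the sum of $|\psi_{ij}^0-\psi_{ij}^1|$ over the respondents of the fold is always bounded, and for large $n$ it is at most
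\[
C|\bar t|+\big|1-N/\{n'v\,p_r(x)\}\big| .
\]
By dominated convergence, $\E(\1_\Omega K^{-1}\sum_{i\in S_r}\sum_{j\in S_m}|\psi^0_{ij}-\psi_{ij}^1|)=o(n)$. We may therefore replace $\psi^0$ by $\psi^1$ in $\sum_i\int|\xi_i|$.

Given $x_i$ and $r_i=1$, the variable $K^{-1}\sum_{j\in S_m}\psi_{ij}^1g(x_j,y)$ has variance $O\{1/(nv)\}=o(1)$ and mean
\[
\frac{n-1}n\cdot\frac1v\int_{x_i+W_0}\varphi(x,y)\,dx .
\]
These local averages converge to $\varphi$ in $L_1(\mathbb R^D)$, by continuity of translations. Since $p$ is bounded and $y$ ranges over a bounded set, $\E(\1_\Omega\sum_i\int|\xi_i|)=o(n)$.
\end{proof}

\begin{lem}\label{l:imp}
Let $g_T$ be obtained by averaging $g$ over each cell of Algorithm~\ref{a:two}. Then
\[
n\,\E\,\Var_I(\widehat G_I)\le C\Big(\frac1T+\frac{T^{DT+1}}n+\|g-g_T\|_{L_1}+\MN_n\Big).
\]
\end{lem}

\begin{proof}
Put $a_{jt}=g(x_j,y_{jt})$. Given the candidates, $\sum_jg(x_j,y_j^*)$ has mean $T^{-1}\sum_{j,t}a_{jt}$. Given the observed data, this mean has variance at most $n/T$.

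Given the candidates, the groups and the remaining recipients are independent. There are at most $T^{DT}$ types, hence at most $T^{DT+1}$ remaining recipients, and each contributes at most $1$ to the variance. By the formula of \citet{Hoe}, the variance of a group is $(T-1)^{-1}$ times the sum of squares of its doubly centered array $(a_{jt})$. Double centering is an orthogonal projection that annihilates arrays depending on $t$ only. Within a group, $g_T(x_j,y_{jt})$ is such an array. The groups thus contribute at most
\[
\frac1{T-1}\sum_{j,t}(g-g_T)^2(x_j,y_{jt}).
\]
Each candidate has the law of $y_j^*$, and $0\le(g-g_T)^2\le4$. The expectation of this expression is therefore at most $2n\{\E(g-g_T)^2(z)+4\MN_n\}$. The record $z$ has a bounded density, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
The statements on edit rules and donors hold by construction. The default step changes the conditional mean of $g(x_j,y_j^*)$ by at most its probability, that is, $|\E_Ig(x_j,y_j^*)-g_j|\le1-\sum_i\Psi_{ij}$. Consider
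\[
X_1=\sum_{j\in S_m}\{\E_Ig(x_j,y_j^*)-g_j\}+\sum_{j\in S_m}\{\E_mg_j-\bar g(x_j)\}.
\]
Lemmas~\ref{l:law} and~\ref{l:window} give $\E|X_1|\lesssim n^{1-\min(\gamma,1)}$. By (A1), $\E X_1=n(\E\widehat G_I-G)$. This proves the bound on $\MN_n$.

Next, since
\[
n\widehat G_{\rm eff}=\sum_{i\in S_r}g(z_i)+\sum_{j\in S_m}\bar g(x_j)+\sum_{i\in S_r}\{\varphi(z_i)-\E_m\varphi(z_i)\},
\]
we have on $\Omega$
\begin{equation}\label{e:dec}
n(\widehat G_I-\widehat G_{\rm eff})=X_1+(Z-\E_mZ)+\sum_{i\in S_r}\{\xi_i(y_i)-\E_m\xi_i(y_i)\}+n(\widehat G_I-\E_I\widehat G_I).
\end{equation}
The complement of $\Omega$ makes a negligible contribution. By Lemmas~\ref{l:ES}, \ref{l:lin} and~\ref{l:imp}, and because $T^{DT+1}=o(n)$, each of the last three terms has mean absolute value at most $C\sqrt n$. Finally, $\widehat G_{\rm eff}$ is a mean of bounded independent variables with expectation $G$. The bound on $\MAE_n$ follows.
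\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eff}]
Since $\gamma>1/2$, we have $\E|X_1|=o(\sqrt n)$ and $\MN_n\to0$. Moreover, $g_T\to g$ in $L_1$. Lemma~\ref{l:imp} then gives the limit for the imputation variance. Together with Lemmas~\ref{l:ES} and~\ref{l:lin}, it shows that the last three terms of~\eqref{e:dec} have mean absolute value $o(\sqrt n)$. This gives the first limit, and the central limit theorem for $\widehat G_{\rm eff}$ gives the limiting law.

The only estimates that are not uniform in $|g|\le1$ are the $L_1$ distances from $g$ to $g_T$ and from $\varphi$ to its local average. Both averaging operators are contractions of $L_1$, so that these distances also tend to zero along a sequence $g_n$ that converges in $L_1$.
\end{proof}

\end{document}
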